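# Multi-hop reactive power compensation under saturation constraints with nearly linear communication in radial micro-grids

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We consider $m$ micro-generators with bounded reactive power that cooperate to minimize the losses of a radial micro-grid, in the usual quadratic model with a uniform inductance/resistance ratio. Multi-hop gossip between pairs of generators is known to reach the optimum asymptotically. We give a multi-hop protocol that keeps every iterate feasible and contracts the expected excess losses by a factor $1-1/(40m)$ or better at each iteration, whatever the line lengths, loads and limits. If electrically adjacent generators can communicate and know the lines between them, relative accuracy $\gamma\le 1/2$ takes $O(m\log^2 m\,\log(1/\gamma))$ single-hop messages in expectation, each made of a constant number of reals. On a line feeder, halving the excess losses can require $\Omega(m^2)$ messages if each update involves two generators and needs its own message between them. It can require $\Omega(m)$ messages whenever a generator must communicate before it acts.**

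## I. Introduction

The inverters of a micro-grid can lower distribution losses by supplying reactive power close to the loads. When their output is unlimited, it is enough for neighboring devices to compare their voltages and adjust their injections in pairs [2]. Small inverters saturate, however, and a saturated device can block a useful exchange between the devices on its two sides.

Bolognani, Carron, Di Vittorio, Romeres, Schenato and Zampieri [1] removed this obstruction by forwarding requests at random, so that any two devices eventually meet. Their main result [1, Theorem 5] is almost sure convergence to the constrained optimum. It gives no rate and no bound on the traffic caused by forwarding.

Rates for such pair updates are now available in the optimization literature. For $m$ variables and uniformly random pairs, Necoara and Patrascu [3] need order $m^2$ times a condition number iterations to halve the error. Ramesh et al. [4] replace $m^2$ by $m$ with a greedy rule that inspects the whole gradient. Lee and Yun [5] prove a linear rate for an almost cyclic rule, provided that some variable is always unsaturated. All these bounds depend on the conditioning of the problem. Moreover, in a micro-grid a single pair update may take order $m$ hops.

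Other methods do not work in pairs. Dual, primal-dual and ADMM controllers [6], [7], [8] use only neighbor communication and also treat voltage limits, but we know of no message bound for them that is independent of the impedances. Dynamic programming on the tree [9] needs messages that describe the cost function of a whole subtree. An interior-point step can be computed by passing messages along the tree [10], and the standard worst-case estimate of order $\sqrt m$ steps then leads to order $m^{3/2}$ messages. Chen, Peng and Wang [11] solve a closely related flow problem in nearly linear time, but their algorithm is centralized. On a line, merely collecting the data at one node takes order $m^2$ short messages.

We propose a randomized protocol for radial grids whose rate depends only on the number of devices, and whose iterations cost $O(\log^2 m)$ short messages on average when electrically adjacent devices can communicate (Theorem 6). To our knowledge, this gives the first nearly linear bound on the total communication for the saturated problem. The dependence on $m$ is optimal up to the factor $\log^2 m$ among protocols in which devices communicate before acting, and separately negotiated pair updates cannot attain it (Proposition 10). Compared with [1], each device must know where the adjacent lines branch, a ranking of the nodes is computed once, and an update may involve more than two devices. With only the information assumed in [1], the protocol still converges linearly, at a grid-dependent rate (Proposition 7).

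Several ingredients are classical. Sign-preserving decompositions of a flow [12] appear in [1, Lemma 3], [3] and [4], and underlie the exchange properties of convex network costs [13]. Recursive splitting of a tree at its centroid is used for electrical flows in [14]. Nested regions are used in multiscale gossip [15], in multilevel methods for obstacle problems [16], and in voltage control [17]. The proof of Lemma 2 resembles the analysis of greedy online load balancing [18]. Our contribution is to reduce the saturated problem to exchanges through a single node, and to show that a constant fraction of the best such exchange is found by a logarithmic number of tours of a constant-size token.

## II. Micro-grid model

We use the model of [1], [2]. The grid is a tree $\mathcal G$ with node set $\mathcal V$, and node $0$ is the point of common coupling. Its voltage $U_N$ is the phase reference. Line $e$ has impedance $|z_e|e^{j\theta}\neq0$, with the same $\theta$ for all lines and $\cos\theta>0$. Node $v$ has nominal injection $s_v=p_v+jq_v$, with $\sum_v s_v=0$. Its voltage phasor is

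$$u_v=U_N+\frac{e^{j\theta}(X\bar s)_v+\rho_v}{U_N},\tag{1}$$

where the remainder $\rho_v$ vanishes as $U_N$ grows. The real symmetric matrix $X$ is the Green matrix, grounded at node $0$, of the network with resistances $|z_e|$.

We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_v$ for the $v$-th unit vector, $[\cdot]_a^b$ for the projection on $[a,b]$, and $\log$ for the binary logarithm. A vector $\Delta$ is *balanced* if $\mathbf 1^T\Delta=0$. A balanced vector of injections induces a unique flow $f(\Delta)$ on the tree, and

$$\Delta^TX\Delta=\sum_e|z_e|\,f_e(\Delta)^2 .\tag{2}$$

In particular, $X$ is positive definite on balanced vectors, and $(\mathbf 1_h-\mathbf 1_k)^TX(\mathbf 1_h-\mathbf 1_k)$ is the electric distance $|Z^{\rm eff}_{hk}|$.

## III. Optimal reactive power flow problem

Only the reactive injections of a set $\mathcal C\subset\mathcal V$ of $m\ge2$ *compensators* can be changed. The problem studied in [1] is

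$$\begin{aligned}\min_{q_v,\ v\in\mathcal C}\quad&J(q)=\frac{\cos\theta}{2}\,q^TXq\\ \text{subject to}\quad&\mathbf 1^Tq=0,\qquad |q_v|\le q_v^{\max}\quad\forall v\in\mathcal C,\end{aligned}\tag{3}$$

where $0\le q_v^{\max}<\infty$. We assume that a feasible initial state $q(0)$ is given. We denote the unique solution by $q^{\rm opt}$, and the normalized *excess losses* by

$$D(q)=\frac{J(q)-J(q^{\rm opt})}{\cos\theta}.$$

Expanding $J$ at $q^{\rm opt}$ and using first-order optimality gives, for every feasible $q$,

$$D(q)\ge\tfrac12(q-q^{\rm opt})^TX(q-q^{\rm opt}).\tag{4}$$

Take the smallest subtree of $\mathcal G$ that contains $\mathcal C$. Suppress its non-compensator nodes of degree two, adding the values $|z_e|$ of the merged lines. The result is the *reduced tree* $\mathcal T$, with edge lengths $r_e>0$. Its nodes outside $\mathcal C$ are called *junctions*. They have degree at least three, so $\mathcal T$ has $N\le2m-2$ nodes. For a balanced $\Delta$ supported on $\mathcal T$, (2) becomes

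$$\Delta^TX\Delta=\mathcal E(\Delta),\qquad\text{where}\quad \mathcal E(\Delta):=\sum_{e\in\mathcal T}r_ef_e(\Delta)^2.\tag{5}$$

At a feasible state $q$, compensator $v$ has upward and downward margins

$$a_v=q_v^{\max}-q_v,\qquad b_v=q_v^{\max}+q_v.$$

At junctions we set $a_v=b_v=0$. A vector $\Delta$ on $\mathcal T$ is *admissible* if it is balanced and $-b\le\Delta\le a$. These are exactly the updates that preserve feasibility.

## IV. Proposed distributed algorithm

### A. Measurements and communication

As in [1], compensators measure their voltage phasors. Compensator $v$ computes

$$\varphi_v=-U_N\operatorname{Im}\!\left[e^{-j\theta}(u_v-U_N)\right]=(Xq)_v-\operatorname{Im}\!\left[e^{-j\theta}\rho_v\right].\tag{6}$$

The analysis in [1] neglects the remainder. We do the same, taking $\varphi_v=(Xq)_v$, except in Proposition 8.

Compensators communicate over a connected graph $\mathcal H$. A *message* is one transmission over one edge of $\mathcal H$.

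Every node of $\mathcal T$ is an agent run by a compensator, its *host*. A compensator hosts itself, and a junction copies the value $\varphi$ of its host. Each agent knows the lengths of its incident edges and how to reach the hosts of its neighbors. Let $\Lambda$ bound the number of hops between the hosts of adjacent nodes.

Call two compensators *electrically adjacent* if no third compensator lies between them. If $\mathcal H$ links all such pairs, we can take $\Lambda=1$. Indeed, root $\mathcal T$ at a compensator and let each junction point to one of its children. Host each junction at the first compensator reached along the pointers. Distinct hosts of adjacent nodes are then joined by a path whose interior contains only junctions.

Each node also has a fixed *rank*, known to its neighbors. The *cluster* $K_c$ of a node $c$ is the connected component of $c$ among the nodes whose rank is at most that of $c$.

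Convergence holds for any ranking. To keep the clusters small we use the *centroid ranking*. Give rank $0$ to a node whose removal leaves components of at most half the size of the tree. Give rank $-1$ to such a node in each remaining component, and continue. Each centroid is found by counting subtree sizes, so this setup takes $O(\Lambda N\log N)$ messages. It does not depend on loads or limits.

### B. Cluster gossip algorithm

The nodes of $\mathcal T$ have independent Poisson timers of equal rate. Following [1], we assume that an iteration ends before the next one starts. The triggered nodes are thus independent and uniformly distributed on $\mathcal T$.

The triggered node $c$ communicates through *tours*. In a tour, a token visits $K_c$ in a fixed depth-first order, starting from $c$ and crossing each edge of $K_c$ twice.

For $u,v\in K_c$, let $M_{uv}$ be the length of the common part of the paths from $c$ to $u$ and to $v$. For $x\in\mathbb R^{K_c}$ put

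$$\|x\|_c^2:=x^TMx=\sum_{e\in K_c}r_e\Big(\sum_{v\text{ beyond }e}x_v\Big)^2,\tag{7}$$

where "beyond" means separated from $c$ by $e$. We will use the following properties.

**(P)** $M$ is positive semidefinite and has nonnegative entries. Moreover $M_{cc}=0$, $M_{vv}>0$ for $v\ne c$, and $\|x\|_c^2=\mathcal E(x)$ for balanced $x$.

The basic tour announces a price $\lambda$ and collects offers $x_v$ to raise, and $y_v$ to lower, the injections. Nothing is actuated during this tour.

**Quote($\lambda$)**

i) At its first visit, node $v$ reads from the token
$$w_v^+=\sum_{u\text{ before }v}M_{vu}x_u,\qquad w_v^-=\sum_{u\text{ before }v}M_{vu}y_u .$$

ii) It computes and stores
$$x_v=\left[\frac{\lambda-\varphi_v-w_v^+}{M_{vv}}\right]_0^{a_v},\qquad y_v=\left[\frac{\varphi_v-\lambda-w_v^-}{M_{vv}}\right]_0^{b_v}.\tag{8}$$
At $v=c$, a quotient is read as $+\infty$ if its numerator is positive, and as $0$ otherwise.

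iii) The token brings back to $c$ the sums $\mathbf 1^Tx$, $\mathbf 1^Ty$ and
$$P^+(\lambda)=(\lambda\mathbf 1-\varphi)^Tx,\qquad P^-(\lambda)=(\varphi-\lambda\mathbf 1)^Ty.$$

A token of constant size suffices. Besides $\lambda$, the rank of $c$ and the four running sums, a token at $v$ carries the distance $M_{vv}$, the quantity $w^+=\sum_{u\text{ visited}}M_{vu}x_u$, and its analogue $w^-$. Moving away from $c$ leaves $w^+$ unchanged, since the subtree being entered is unvisited. Choosing $x_v$ adds $M_{vv}x_v$. Moving back over an edge $e$ subtracts $r_e$ times the sum of $x$ beyond $e$. That sum is the increase of $\mathbf 1^Tx$ since the outward crossing of $e$, which the far endpoint can record.

When triggered, node $c$ runs the next two procedures.

**Search**

i) In one tour, the nodes of $K_c$ measure $\varphi_v$. Node $c$ sets $\lambda_1=\min_{K_c}\varphi_v$ and $\lambda_2=\max_{K_c}\varphi_v$.

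ii) In one tour, a node $v\in K_c$ with $\lambda_1<\varphi_v<\lambda_2$ is drawn uniformly. This is done by reservoir sampling: the $i$-th eligible node overwrites the current candidate with probability $1/i$. If no node is eligible, go to iv).

iii) Run **Quote**($\lambda$) with $\lambda=\varphi_v$. If $P^+(\lambda)\le P^-(\lambda)$, set $\lambda_1\leftarrow\lambda$. Otherwise set $\lambda_2\leftarrow\lambda$. Return to ii).

iv) Run **Quote**($\mu$) with $\mu=(\lambda_1+\lambda_2)/2$.

v) Let $g$ be the largest value of $\min\{P^+(\lambda),P^-(\lambda)\}$ over the quoted prices, and let $\lambda^*$ attain it.

**Actuate**

i) If $g=0$, the state is left unchanged and the iteration ends.

ii) Otherwise run **Quote**($\lambda^*$) again. Both $x$ and $y$ are then nonzero, and $c$ computes
$$\alpha=\frac{\min\{\mathbf 1^Tx,\mathbf 1^Ty\}}{2\,\mathbf 1^Tx},\qquad\beta=\frac{\min\{\mathbf 1^Tx,\mathbf 1^Ty\}}{2\,\mathbf 1^Ty}.$$

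iii) A last tour distributes $\alpha$ and $\beta$, and each compensator in $K_c$ sets
$$q_v^+=q_v+\alpha x_v-\beta y_v.$$

### C. Convergence

Fix a feasible state $q$. Lemmas 1–4 hold for an arbitrary vector $\varphi$. For admissible $\Delta$ define

$$\Gamma(\Delta)=-\varphi^T\Delta-\tfrac12\mathcal E(\Delta).$$

When $\varphi=Xq$ on $\mathcal C$, (5) gives

$$\Gamma(\Delta)=D(q)-D(q+\Delta).\tag{9}$$

The value of the best exchange routed through $c$ is

$$W_c=\max\left\{\varphi^T(y-x)-\tfrac12\|x\|_c^2-\tfrac12\|y\|_c^2\right\},\tag{10}$$

where $x,y\in\mathbb R^{K_c}$ range over $0\le x\le a$, $0\le y\le b$, $\mathbf 1^Tx=\mathbf 1^Ty$. The first lemma shows that these exchanges together account for all the available improvement.

*Lemma 1:* For every ranking and every admissible $\Delta$,
$$\sum_{c\in\mathcal T}W_c\ge\Gamma(\Delta).$$

*Proof:* Orient the edges so that $f_e=f_e(\Delta)\ge0$. Start from a node where $\Delta$ is positive and follow edges of positive flow. By conservation, we reach a node where $\Delta$ is negative. Subtract along this path the largest amount that reverses no sign. This sets to zero an edge flow or an entry of $\Delta$, so repeating the operation terminates. We obtain directed paths $\mathcal P_i$ from $h_i$ to $k_i$ and weights $\delta_i>0$ such that

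$$\Delta=\sum_i\delta_i(\mathbf 1_{h_i}-\mathbf 1_{k_i}),\qquad \Delta_{h_i}>0>\Delta_{k_i},\qquad f_e=\sum_{i:\,e\in \mathcal P_i}\delta_i.$$

Assign $\mathcal P_i$ to one of its nodes of highest rank, $c_i$. Then $\mathcal P_i\subset K_{c_i}$. Let

$$x^c=\sum_{i:\,c_i=c}\delta_i\mathbf 1_{h_i},\qquad y^c=\sum_{i:\,c_i=c}\delta_i\mathbf 1_{k_i}.$$

The vectors $x^c$ add up to the positive part of $\Delta$, and the vectors $y^c$ to its negative part. Also $\mathbf 1^Tx^c=\mathbf 1^Ty^c$. Hence $(x^c,y^c)$ is feasible in (10).

Among the paths assigned to $c$, let $f_e^{c,\rm in}$ be the total weight of those that use $e$ before reaching $c$. Let $f_e^{c,\rm out}$ be the total weight of those that use $e$ afterwards. These numbers are nonnegative, and $\sum_c(f_e^{c,\rm in}+f_e^{c,\rm out})=f_e$. By (7),

$$\sum_c\left(\|x^c\|_c^2+\|y^c\|_c^2\right)=\sum_er_e\sum_c\left[(f_e^{c,\rm in})^2+(f_e^{c,\rm out})^2\right]\le\sum_er_ef_e^2=\mathcal E(\Delta).$$

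Since $\sum_c\varphi^T(y^c-x^c)=-\varphi^T\Delta$, the claim follows. ∎

Now fix $c$, and consider the two one-sided problems

$$G^+(\lambda)=\max_{0\le z\le a}\left\{(\lambda\mathbf 1-\varphi)^Tz-\tfrac12\|z\|_c^2\right\},\qquad G^-(\lambda)=\max_{0\le z\le b}\left\{(\varphi-\lambda\mathbf 1)^Tz-\tfrac12\|z\|_c^2\right\},$$

with $z\in\mathbb R^{K_c}$. Adding $\lambda\mathbf 1^T(x-y)=0$ to the objective of (10) shows that

$$W_c\le G^+(\lambda)+G^-(\lambda)\qquad\forall\lambda.\tag{11}$$

One tour approximates both problems, however badly conditioned $M$ is.

*Lemma 2:* The output of **Quote**($\lambda$) satisfies

$$\tfrac12\|x\|_c^2\le P^+(\lambda),\qquad \tfrac12\|y\|_c^2\le P^-(\lambda),\qquad G^\pm(\lambda)\le P^\pm(\lambda).$$

*Proof:* By symmetry it suffices to treat $x$. Put $\pi=\lambda\mathbf 1-\varphi$ and $\tau_v=w_v^++M_{vv}x_v$.

By (8), $x_v$ maximizes $(\pi_v-w_v^+)\zeta-\frac12M_{vv}\zeta^2$ over $\zeta\in[0,a_v]$. This includes the case $v=c$. The derivative of this function at $x_v$ is $\pi_v-\tau_v$. Summing the optimality conditions gives

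$$(\pi-\tau)^T(z-x)\le0\qquad\text{for all }0\le z\le a.\tag{12}$$

Since $M$ and $x$ are nonnegative, we have $\tau\le Mx$. Moreover,

$$\tau^Tx=\tfrac12\|x\|_c^2+\tfrac12\sum_vM_{vv}x_v^2\ge\tfrac12\|x\|_c^2.$$

Taking $z=0$ in (12) gives $P^+(\lambda)=\pi^Tx\ge\tau^Tx\ge\frac12\|x\|_c^2$. For general $z$, (12) gives

$$\pi^Tz\le P^+(\lambda)+\tau^Tz-\tau^Tx\le P^+(\lambda)+z^TMx-\tfrac12\|x\|_c^2\le P^+(\lambda)+\tfrac12\|z\|_c^2,$$

where the last step is $\|z-x\|_c^2\ge0$. Hence $G^+(\lambda)\le P^+(\lambda)$. ∎

The next lemma does not require $P^\pm$ to be monotone in $\lambda$.

*Lemma 3:* For every outcome of its random draws, **Search** terminates with $g\ge W_c/5$.

*Proof:* Each execution of step iii) makes at least one more node ineligible, so the procedure terminates. By Lemma 2, $g\ge0$.

Initially $G^+(\lambda_1)=G^-(\lambda_2)=0$. Whenever $\lambda_1$ is replaced by $\lambda$, we have
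$$G^+(\lambda)\le P^+(\lambda)=\min\{P^+(\lambda),P^-(\lambda)\}\le g,$$
and similarly for $\lambda_2$. The final values therefore satisfy

$$G^+(\lambda_1)\le g,\qquad G^-(\lambda_2)\le g.$$

By step iv) and Lemma 2, at least one of $G^+(\mu)$ and $G^-(\mu)$ is also at most $g$.

Suppose that $G^-(\mu)\le g$. Let $0\le z\le b$, and obtain $z'$ from $z$ by setting to zero the entries with $\varphi_v\le\lambda_1$. No value $\varphi_v$ lies strictly between $\lambda_1$ and $\lambda_2$. The remaining nodes thus have $\varphi_v\ge\lambda_2$, which is equivalent to $\varphi_v-\lambda_1\le2(\varphi_v-\mu)$. Also $\|z'\|_c\le\|z\|_c$, because $M$ is nonnegative. Consequently

$$(\varphi-\lambda_1\mathbf 1)^Tz-\tfrac12\|z\|_c^2\le4\left[(\varphi-\mu\mathbf 1)^T\frac{z'}2-\frac12\Big\|\frac{z'}2\Big\|_c^2\right]\le4G^-(\mu).$$

So $G^-(\lambda_1)\le4g$, and (11) at $\lambda_1$ gives $W_c\le5g$.

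If instead $G^+(\mu)\le g$, the symmetric argument gives $G^+(\lambda_2)\le4g$, and we apply (11) at $\lambda_2$. ∎

*Lemma 4:* The update $\Delta$ applied by **Actuate** is admissible, and

$$\Gamma(\Delta)\ge\frac{W_c}{20},\qquad\Gamma(\Delta)\ge\tfrac12\mathcal E(\Delta).$$

*Proof:* If $g=0$, then $\Delta=0$ and the claims follow from Lemma 3.

Otherwise $\Delta=\alpha x-\beta y$ is balanced. It satisfies $-b\le\Delta\le a$ because $0<\alpha,\beta\le\frac12$. Write $P^\pm=P^\pm(\lambda^*)$. Since $\Delta$ is balanced,

$$-\varphi^T\Delta=(\lambda^*\mathbf 1-\varphi)^T\Delta=\alpha P^++\beta P^-.$$

By (P) we have $x^TMy\ge0$, so Lemma 2 yields

$$\tfrac12\mathcal E(\Delta)\le\tfrac12\alpha^2\|x\|_c^2+\tfrac12\beta^2\|y\|_c^2\le\alpha^2P^++\beta^2P^-.\tag{13}$$

Therefore
$$\Gamma(\Delta)\ge\alpha(1-\alpha)P^++\beta(1-\beta)P^-.$$
One of $\alpha,\beta$ equals $\frac12$, and $P^\pm\ge g$, so the right-hand side is at least $g/4\ge W_c/20$. It is also at least $\alpha^2P^++\beta^2P^-$, and (13) gives the second claim. ∎

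It remains to count the messages.

*Lemma 5:* With the centroid ranking, each edge of $\mathcal T$ lies in at most $\log N$ clusters. From any state, an iteration uses on average at most $10\Lambda\log N\,(\log N+3)$ messages.

*Proof:* When $c$ is chosen as a centroid, the other nodes of its component receive lower ranks. The nodes bordering the component already have higher ranks. Hence $K_c$ is that component. The clusters of the nodes of rank $-i$ are therefore disjoint and have at most $N/2^i$ nodes. A cluster containing an edge has at least two nodes, which forces $0\le i\le\log N-1$. This proves the first claim. It follows that the triggered cluster has on average at most $\log N$ edges.

Fix $c$. Let $R$ be the number of executions of step iii) of **Search**, and let $n_k$ be the number of eligible nodes after $k$ executions, with $n_k=0$ for $k\ge R$.

If the drawn value is the $i$-th smallest of $n$ eligible ones, at most $\max\{i-1,n-i\}$ nodes remain eligible. This number equals $\frac{n-1}2+|i-\frac{n+1}2|$, and its average over $i$ is at most $3n/4$. Thus $\mathbb P[R>k]\le\mathbb E[n_k]\le N(3/4)^k$, and

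$$\mathbb E[R]\le\sum_{k\ge0}\min\{1,N(3/4)^k\}\le\lceil\log_{4/3}N\rceil+4\le\tfrac52\log N+5.$$

An iteration consists of one measuring tour, $R+1$ drawing tours, at most $R+2$ quotes and at most one actuating tour. For every $c$, this is on average at most $5\log N+15$ tours. Each tour costs at most $2\Lambda$ messages per edge of $K_c$, and the second claim follows. ∎

We can now state the main result.

**Theorem 6:** *Consider problem (3) on a radial grid, a feasible $q(0)$, and the algorithm of Section IV-B with $\varphi=Xq$ on $\mathcal C$. Recall that $N\le2m-2$.*

*i) For any ranking, every state $q(t)$ is feasible and $J(q(t))$ never increases. Moreover,*

$$\mathbb E\left[J(q(t))-J(q^{\rm opt})\right]\le\Big(1-\frac1{20N}\Big)^t\left(J(q(0))-J(q^{\rm opt})\right),\tag{14}$$

*and $q(t)\to q^{\rm opt}$ almost surely.*

*ii) With the centroid ranking and $0<\gamma<1$, the expected number of messages sent until $D(q(t))\le\gamma D(q(0))$ is at most*

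$$10\Lambda\log N\,(\log N+3)\left[20N\Big(1+\ln\frac1\gamma\Big)+1\right].$$

*Each message contains a constant number of reals. In particular, if electrically adjacent compensators can communicate and $\gamma\le\frac12$, then $O(m\log^2m\,\log(1/\gamma))$ messages suffice in expectation.*

*Proof:* Feasibility and monotonicity follow from Lemma 4 and (9).

Condition on the past, with $q(t)=q$. The vector $\Delta^*=q^{\rm opt}-q$ is admissible, and $\Gamma(\Delta^*)=D(q)$. Each node is triggered with probability $1/N$, so Lemmas 4 and 1 give

$$D(q)-\mathbb E[D(q(t+1))\mid\text{past}]\ge\frac1N\sum_c\frac{W_c}{20}\ge\frac{D(q)}{20N}.$$

This proves (14). The series $\sum_tD(q(t))$ then has finite expectation, so $D(q(t))\to0$ almost surely. By (4), $q(t)\to q^{\rm opt}$ almost surely.

For ii), let $t_\gamma$ be the first $t$ with $D(q(t))\le\gamma D(q(0))$. By (14) and Markov's inequality,

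$$\mathbb E[t_\gamma]\le\sum_{t\ge0}\min\Big\{1,\frac1\gamma\Big(1-\frac1{20N}\Big)^t\Big\}\le\Big\lceil20N\ln\frac1\gamma\Big\rceil+20N.$$

The event $\{t_\gamma>t\}$ is determined by the first $t$ iterations, and Lemma 5 holds conditionally on them. The expected number of messages is therefore at most $\mathbb E[t_\gamma]$ times the bound of Lemma 5. ∎

### D. Inexact data and meshed grids

The tree on which the algorithm runs need not be the true one.

*Proposition 7:* Run the algorithm, with $\varphi=Xq$ on $\mathcal C$, on any tree with positive edge lengths and $N$ nodes that include $\mathcal C$. Suppose that its energy satisfies

$$\Delta^TX\Delta\le\mathcal E(\Delta)\le\kappa\,\Delta^TX\Delta\tag{15}$$

for all balanced $\Delta$ supported on $\mathcal C$. Then Theorem 6 holds with $20N$ replaced by $20\kappa N$ in its two displayed bounds.

*Proof:* Lemmas 1–5 use only the tree and $\varphi$. By the left inequality in (15), $D(q)-D(q+\Delta)\ge\Gamma(\Delta)$. By the right one, the admissible vector $\Delta^*/\kappa$ satisfies $\Gamma(\Delta^*/\kappa)\ge D(q)/\kappa$. Use this vector in the proof of Theorem 6. ∎

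In [1], $\mathcal H$ is an arbitrary connected graph, and each compensator knows only its electric distances to its neighbors in $\mathcal H$. The compensators can then build a spanning tree of $\mathcal H$, count its nodes, and give edge $hk$ the length $(m-1)|Z_{hk}^{\rm eff}|$. Writing $\Delta=\sum_{hk}f_{hk}(\mathbf 1_h-\mathbf 1_k)$ and applying the Cauchy–Schwarz inequality gives the left inequality in (15). The right one holds for some finite $\kappa$ by positive definiteness. Linear convergence thus requires no more initial information than in [1].

We next restore the remainder in (6), together with any other measurement error.

*Proposition 8:* Use the reduced tree and the centroid ranking. Suppose that at each iteration $\varphi=Xq+\omega$ on $\mathcal C$, where $\omega$ may depend on the past but not on the node about to be triggered. Suppose also that $\omega$ has an extension to $\mathcal T$ with

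$$\sum_{e=uv\in\mathcal T}\frac{(\omega_u-\omega_v)^2}{r_e}\le\eta^2.\tag{16}$$

Then all states are feasible, and

$$\mathbb E[D(q(t))]\le\Big(1-\frac1{80N}\Big)^tD(q(0))+(80\log N+2)\,\eta^2.$$

*Proof:* Feasibility follows from Lemma 4. Identity (9) becomes $D(q)-D(q+\Delta)=\Gamma(\Delta)+\omega^T\Delta$.

Let $\eta_c^2$ be the part of the sum (16) over the edges of $K_c$. By Lemma 5, $\sum_c\eta_c^2\le\eta^2\log N$. For the update $\Delta$ made by $c$, we have $\omega^T\Delta=\sum_{e=uv\in K_c}f_e(\Delta)(\omega_u-\omega_v)$. The Cauchy–Schwarz inequality and Lemma 4 give

$$|\omega^T\Delta|\le\eta_c\sqrt{\mathcal E(\Delta)}\le\eta_c\sqrt{2\Gamma(\Delta)}\le\tfrac12\Gamma(\Delta)+\eta_c^2.$$

Hence $D(q)-D(q+\Delta)\ge W_c/40-\eta_c^2$.

In the same way, (4) gives $|\omega^T\Delta^*|\le\frac12D(q)+\eta^2$. By Lemma 1, $\sum_cW_c\ge\Gamma(\Delta^*)\ge\frac12D(q)-\eta^2$. Averaging over $c$,

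$$\mathbb E[D(q^+)\mid\text{past}]\le\Big(1-\frac1{80N}\Big)D(q)+\frac{\eta^2}N\Big(\log N+\frac1{40}\Big).$$

Iterating this inequality proves the claim. ∎

Finally, let the grid consist of a spanning tree and $\ell$ tie lines, all with the same angle $\theta$. Model (1) and problem (3) are unchanged [2]. By Thomson's principle, $\Delta^TX\Delta$ is now the least value of $\sum_e|z_e|f_e^2$ over the flows with injections $\Delta$, and it is attained by the electrical flow [19].

Form $\mathcal T$ from the spanning tree as before, but retain the endpoints of the tie lines. Those outside $\mathcal C$ are treated as junctions, and $N\le2(m+2\ell)$. Use the centroid ranking. Then mark one endpoint of each tie line and enlarge its cluster to all of $\mathcal T$.

*Proposition 9:* There are vectors $\xi_v\in\mathbb R^\ell$, depending only on the grid, with the following property. If each node $v$ stores $\xi_v$ and $\varphi=Xq$ on $\mathcal C$, the algorithm can be run with messages of $O(\ell+1)$ reals so that Theorem 6 i) holds. An iteration uses on average at most $10\Lambda(\log N+\ell)(\log N+3)$ messages.

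*Proof:* The circulations form a space of dimension $\ell$. Choose a basis of it that is orthonormal for the energy inner product. Let $\xi_v$ collect the inner products of this basis with the unit tree flow from $v$ to a fixed node of $\mathcal T$. The electrical flow is the tree flow minus its projection on the circulations, so

$$\Delta^TX\Delta=\sum_{e\in\mathcal T}r_ef_e(\Delta)^2-\Big|\sum_v\Delta_v\xi_v\Big|^2.$$

Replace $\mathcal E(\Delta)$ by this quantity, and replace $M_{uv}$ by

$$(\mathbf 1_u-\mathbf 1_c)^TX(\mathbf 1_v-\mathbf 1_c)=M_{uv}-(\xi_u-\xi_c)^T(\xi_v-\xi_c).$$

To evaluate (8), the token additionally carries $\xi_c$ and the running sums $\sum_ux_u(\xi_u-\xi_c)$ and $\sum_uy_u(\xi_u-\xi_c)$.

The new entry is the potential of $u$ relative to $c$ when a unit current enters at $v$ and leaves at $c$. It is nonnegative by the maximum principle. The other parts of (P) follow from the definition and the positive definiteness of $X$ on balanced vectors. Hence Lemmas 2–4 remain valid.

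In Lemma 1, decompose the electrical flow. It has no directed cycles, since it runs toward lower potentials, so the same procedure applies. Assign a path that uses a tie line to the marked endpoint of one such line, and assign the other paths as before. The parts before $c$ of the paths assigned to $c$ carry $x^c$ to $c$. Thomson's principle therefore gives $\|x^c\|_c^2\le\sum_er_e(f_e^{c,\rm in})^2$, where the sum includes the tie lines. The same holds for $y^c$ with $f^{c,\rm out}$, and the rest of the proof is unchanged.

The enlarged clusters add at most $\ell$ to the average number of edges in the triggered cluster. The message bound follows as in Lemma 5. ∎

## V. Lower bounds on a line feeder

We compare the algorithm with other protocols on a simple grid. The nodes $0,1,\dots,m+1$ lie on a line, with $m$ even and $|z_e|=1$. The compensators are $1,\dots,m$, and $\mathcal H$ links consecutive ones. The end nodes have fixed injections $q_0=m$ and $q_{m+1}=-m$, and all compensators start from zero. For any limits, Theorem 6 halves the excess losses with $O(m\log^2m)$ expected messages.

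Call a protocol *pairwise* if each update changes only two injections $q_h,q_k$ and uses at least $|h-k|$ messages of its own. The protocol of [1] is pairwise. For any fixed forwarding probability, it also satisfies the hypothesis of iii) below.

*Proposition 10:* Consider protocols that keep the state feasible, and count the messages sent until the excess losses on this feeder are halved.

i) Let all limits equal $1$. If a compensator keeps its injection until it has sent or received a message, at least $3m/32$ messages are needed.

ii) Let all limits equal $1$. A pairwise protocol needs at least $3m^2/64$ messages, even if it chooses pairs and steps with full knowledge of the problem.

iii) Suppose that a pairwise protocol draws its pairs independently from a fixed distribution that does not depend on the limits. For some choice of limits, it needs at least $(m^3-m)/6$ messages in expectation.

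*Proof:* Put $F_i=-\sum_{v=1}^iq_v$. The flow from $i$ to $i+1$ is $m-F_i$, so by (2)

$$D(q(0))-D(q)=\sum_{i=1}^{m-1}\Big(mF_i-\frac{F_i^2}2\Big)\le m\,\Phi(q),\qquad\Phi(q):=\sum_{i=1}^{m-1}F_i.\tag{17}$$

Since $\sum_{v\in\mathcal C}q_v=0$, we also have $\Phi(q)=\sum_{v\in\mathcal C}\big(v-\frac{m+1}2\big)q_v$.

Let all limits be $1$. Taking $q_v=-1$ on the first half of $\mathcal C$ and $q_v=1$ on the second gives $F_i=\min\{i,m-i\}\le m/2$ and $\Phi=m^2/4$. The equality in (17) then shows that $D(q(0))\ge3m^3/16$. By the inequality in (17), halving the excess losses requires $\Phi\ge3m^2/32$.

Each compensator contributes at most $m/2$ to $\Phi$, so at least $3m/16$ of them must change their injection. A message involves two compensators, which proves i).

An update $\delta(\mathbf 1_h-\mathbf 1_k)$ has $|\delta|\le2$, so it changes $\Phi$ by at most $2|h-k|$. This proves ii).

For iii), let $p_{ij}$ be the probability of the pair $\{i,j\}$, and let $\{h,k\}$, with $h<k$, be a least likely pair. Give limit $1$ to $h$ and $k$, and limit $0$ to all other compensators. By (17), setting $q_h=-1$ and $q_k=1$ lowers the losses, so $q(0)$ is not optimal. The state cannot change until $\{h,k\}$ is drawn. If $p_{hk}=0$ this never happens. Otherwise, by Wald's identity, the expected number of messages up to and including that update is at least

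$$\frac1{p_{hk}}\sum_{i<j}p_{ij}(j-i)\ge\sum_{i<j}(j-i)=\frac{m^3-m}6 .$$

∎

## VI. Conclusions

In the quadratic model of a radial micro-grid, saturation limits can be handled at a linear rate that does not depend on line lengths, loads or limits. When electrically adjacent compensators communicate, halving the excess losses takes $O(m\log^2m)$ short messages in expectation. On a line feeder, the pair gossip of [1] needs order $m^3$ messages in the worst case, and no rule for choosing pairs brings this below order $m^2$. The saving comes from letting one token carry the offers of many small devices.

These bounds count messages of real numbers rather than bits or elapsed time, and they assume that iterations do not overlap. The constants have not been optimized, so the comparison with pair gossip is asymptotic in $m$. We leave open whether the factor $\log^2m$ can be removed, and whether nearly linear communication is possible on grids with many loops or under voltage constraints.
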